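# THE EXACT EIGENVALUE REGION OF THE HERMITIAN AND SKEW-HERMITIAN SPLITTING PRECONDITIONER FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hermitian and skew-Hermitian splitting preconditioner for saddle point matrices with a symmetric positive semidefinite leading block $A$, a constraint block $B$ of full row rank, and a zero (2,2) block. For every positive value of the parameter we determine exactly which nonzero numbers can be eigenvalues of the preconditioned matrix. This is done when all eigenvalues of $A$ and singular values of $B$ are prescribed, and also when only the extreme ones are prescribed and the dimensions are free. The second result is the optimal form of the bounds of Simoncini and Benzi. It gives a necessary and sufficient condition for the extreme values to guarantee a real spectrum. We also characterize the region, in terms of extreme values and three auxiliary real variables, for a symmetric positive semidefinite (2,2) block.

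**Key words.** saddle point problems, HSS preconditioner, eigenvalue inclusion regions, quadratic eigenvalue problems

**AMS subject classifications.** 65F08, 65F10, 15A18, 15A42

## 1. Introduction.

Consider a linear system with the saddle point matrix

$$\mathcal A=\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}=\mathcal H+\mathcal S,\qquad \mathcal H=\begin{pmatrix}A&0\\0&0\end{pmatrix},\quad \mathcal S=\begin{pmatrix}0&B^T\\-B&0\end{pmatrix}.\tag{1.1}$$

Here $A\in\mathbb R^{n\times n}$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, and $B\in\mathbb R^{m\times n}$, $1\le m\le n$, has singular values $\sigma_1\ge\dots\ge\sigma_m>0$. The Hermitian and skew-Hermitian splitting (HSS) preconditioner with parameter $\alpha>0$ is

$$\mathcal P=(2\alpha)^{-1}(\mathcal H+\alpha I)(\mathcal S+\alpha I),\tag{1.2}$$

and our subject is the location of the eigenvalues $\eta$ of $\mathcal P^{-1}\mathcal A$. The value $\eta=0$ occurs only if $A$ and $B$ have a common null vector. We allow this case but always take $\eta\ne0$.

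The splitting is due to Bai, Golub, and Ng [4], and was applied to saddle point problems by Benzi and Golub [5], who proved $|1-\eta|\le1$. Simoncini and Benzi [12, Theorem 2.2] bounded the real eigenvalues, and the real part and modulus of the nonreal ones, in terms of $\lambda_1,\lambda_n,\sigma_1,\sigma_m$. They also showed that the spectrum is real if $\alpha\le\lambda_n/2$. Later work has treated approximations of the spectrum for a scalar (2,2) block [9], clustering as $\alpha\to0$ for more general blocks [3, 10], and optimal parameters for HSS-like iterations [2]. To our knowledge, the set of possible eigenvalues has not been determined.

We determine this set. Theorem 2.4 does so for fully prescribed spectra. Theorem 2.5 does so for the four numbers used in [12], so that no smaller inclusion region can be based on those numbers and $\alpha$. Section 3 settles when the four numbers force a real spectrum, section 4 treats a positive semidefinite (2,2) block, and section 5 compares the bounds on a test problem from [12].

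Our starting point is the quadratic eigenproblem of [12], written in a different variable. We combine it with the idea behind Wielandt's theorem on sums of normal matrices [13] (see also [11]): the existence of an eigenvector is decided by the first two moments of two spectral distributions. Wielandt's theorem concerns complex unitary similarity, and an additional step is needed for real matrices.

We write $\|\cdot\|$ for the Euclidean norm, $u^*$ for the conjugate transpose, and conv for the convex hull. A *scalar problem* is one with $n=m=1$. Direct sums of problems are formed block by block, and the spectrum of a direct sum is the union of the spectra.

## 2. Exact spectral bounds.

Put $\sigma_j=0$ for $m<j\le n$, and define

$$a=\frac{\lambda_n}{\alpha},\quad b=\frac{\lambda_1}{\alpha},\quad d_j=\frac{\alpha^2-\sigma_j^2}{\alpha^2+\sigma_j^2},\quad d_-=d_1,\quad d_+=d_m .$$

Thus $-1<d_-\le d_+<1$, and $d_j=1$ for $j>m$. Let $\Lambda=\{\lambda_1/\alpha,\dots,\lambda_n/\alpha\}$ and $\Delta=\{d_1,\dots,d_n\}$. The set $\Delta$ is the spectrum of

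$$D=(\alpha^2I-B^TB)(\alpha^2I+B^TB)^{-1}.$$

Dividing $\mathcal A$ and $\alpha$ by $\alpha$ does not change $\mathcal P^{-1}\mathcal A$, so **we take $\alpha=1$ in all proofs**. We always write $z=1-\eta$, and we set

$$p(z;\lambda,\delta)=(1+\lambda)z^2-2\delta z+1-\lambda .$$

For nonreal $z$, comparing the sum and product of the roots shows that there is exactly one real pair $(\mu,d)$ with $p(z;\mu,d)=0$, namely,

$$\mu=\frac{1-|z|^2}{1+|z|^2},\qquad d=\frac{2\Re z}{1+|z|^2}.\tag{2.1}$$

This maps conjugate pairs of nonreal numbers bijectively onto the disc $\mu^2+d^2<1$. The inverse is $z=(d\pm i\sqrt{1-\mu^2-d^2})/(1+\mu)$, and therefore

$$|1-\eta|^2=\frac{1-\mu}{1+\mu},\qquad \Re\eta=1-\frac d{1+\mu},\qquad |\eta|^2=\frac{2(1-d)}{1+\mu}.\tag{2.2}$$

**Lemma 2.1.** *A number $\eta\neq0$ is an eigenvalue of $\mathcal P^{-1}\mathcal A$ if and only if*

$$L(z)=(1+z^2)I-2zD-(1-z^2)A/\alpha$$

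*is singular. The nonzero real eigenvalues lie in $(0,2)$.*

*Proof.* Since $2(\mathcal P-\mathcal A)=(I-\mathcal H)(I-\mathcal S)$, the equations for an eigenvector $[u;v]$ are

$$(I-A)(u-B^Tv)=z(I+A)(u+B^Tv),\qquad v+Bu=z(v-Bu).\tag{2.3}$$

The second says $v=-\frac{1+z}{1-z}Bu$. With $w=(I+B^TB)u$ this gives

$$(1-z)(u-B^Tv)=(I-zD)w,\qquad (1-z)(u+B^Tv)=(D-zI)w,$$

and the first equation becomes $L(z)w=0$. For real $z\le-1$ or $z>1$, the matrix $L(z)$ is positive definite. ∎

For a finite set $X\subset\mathbb R$ and $x\in\operatorname{conv}X$, let $x_-$ be the largest point of $X$ with $x_-\le x$, and $x_+$ the smallest with $x_+\ge x$. Put

$$V_X^-(x)=(x-x_-)(x_+-x),\qquad V_X^+(x)=(x-\min X)(\max X-x).$$

The next lemma is classical; see [6] for the upper bound.

**Lemma 2.2.** *The variances of the probability distributions on $X$ with mean $x$ fill the interval $[V_X^-(x),V_X^+(x)]$. Each value is attained with at most three atoms.*

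*Proof.* For $t\in X$ we have $(t-x_-)(t-x_+)\ge0\ge(t-\min X)(t-\max X)$. Averaging gives the bounds. They are attained on $\{x_-,x_+\}$ and on $\{\min X,\max X\}$, and mixtures give the values in between. The last claim is Carathéodory's theorem for the points $(t,t^2)$. ∎

For a Hermitian matrix $M$ and a unit vector $w$, the squared moduli of the coordinates of $w$ in an orthonormal eigenbasis define a distribution on the spectrum of $M$. Its mean is $x=w^*Mw$ and its variance is $\|(M-xI)w\|^2$.

The following lemma lets us pass from complex to real matrices. The triangle criterion in its proof is familiar from the theory of orthostochastic matrices [1].

**Lemma 2.3.** *Let $A_0$ and $N_0$ be complex diagonal matrices of order $k\le3$. For every unitary $W$ there is a real orthogonal $O$ with $\det(OA_0O^T-N_0)=\det(WA_0W^*-N_0)$.*

*Proof.* Let $M=WA_0W^*$ and $Z=(|W_{ij}|^2)$. For $k\le2$ the determinant depends on $W$ only through $Z$, which also arises from a real orthogonal matrix. For $k=3$,

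$$\det(M-N_0)=\det A_0-\operatorname{tr}(\operatorname{adj}(M)N_0)+\operatorname{tr}(M\operatorname{adj}N_0)-\det N_0,$$

and $\operatorname{adj}M=W\operatorname{adj}(A_0)W^*$. Hence the determinant is a complex-valued affine function of $Z$. The doubly stochastic matrices form a polytope of real dimension four, so this function is constant along some line through $Z$ in their affine hull. Follow the line to a doubly stochastic matrix $Z'$ with a zero entry, say in row $i$.

Fix another row $i'$. For doubly stochastic $Y$, put $\ell_j=\sqrt{Y_{ij}Y_{i'j}}$ and $g(Y)=\ell_1+\ell_2+\ell_3-2\max_j\ell_j$. Orthogonality of the rows of $W$ gives $g(Z)\ge0$, and the zero entry gives $g(Z')\le0$. So $g(Y)=0$ for some $Y$ between $Z$ and $Z'$. For this $Y$, signs can be chosen to make the rows $(\sqrt{Y_{ij}})_j$ and $(\pm\sqrt{Y_{i'j}})_j$ orthonormal. Complete them to an orthogonal matrix $O$. The column sums force $O_{lj}^2=Y_{lj}$ in the remaining row $l$. ∎

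**Theorem 2.4.** *Fix $\alpha>0$, the dimensions $1\le m\le n$, and numbers $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $\sigma_1\ge\dots\ge\sigma_m>0$. A number $\eta\ne0$ is an eigenvalue of $\mathcal P^{-1}\mathcal A$ for some real problem (1.1) with these data if and only if the following holds.*

1. *If $\Im\eta\ne0$: the coordinates (2.1) satisfy $\mu\in\operatorname{conv}\Lambda$, $d\in\operatorname{conv}\Delta$, and*
$$\frac{V^-_\Lambda(\mu)}{1-\mu^2}\le\frac{V^+_\Delta(d)}{1-d^2},\qquad \frac{V^-_\Delta(d)}{1-d^2}\le\frac{V^+_\Lambda(\mu)}{1-\mu^2}.\tag{2.4}$$
2. *If $\Im\eta=0$: we have $0<\eta<2$, and each of the sets $\Lambda$ and*
$$\mathcal N=\{(1+z^2-2z\delta)/(1-z^2):\ \delta\in\Delta\}$$
*meets the convex hull of the other.*

*Proof.* By Lemma 2.1 we may assume that $z$ is nonreal or lies in $(-1,1)$. Then $\eta$ is an eigenvalue exactly when $Aw=Nw$ for some unit vector $w$, where

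$$N=(1-z^2)^{-1}\big((1+z^2)I-2zD\big).$$

*Case $\Im\eta\ne0$.* From $p(z;\mu,d)=0$ and $|1-z^2|^2=(1+|z|^2)^2-4(\Re z)^2$ we obtain

$$N-\mu I=-\frac{2z}{1-z^2}(D-dI),\qquad \Big|\frac{2z}{1-z^2}\Big|^2=\frac{1-\mu^2}{1-d^2}.\tag{2.5}$$

Suppose $Aw=Nw$. Then $0=w^*L(z)w=p(z;w^*Aw,w^*Dw)$, so $w^*Aw=\mu$ and $w^*Dw=d$. By (2.5),

$$\frac{\|(A-\mu I)w\|^2}{1-\mu^2}=\frac{\|(D-dI)w\|^2}{1-d^2}.\tag{2.6}$$

Lemma 2.2 confines each side to an interval, and (2.4) says precisely that these intervals meet.

Conversely, assume the conditions in part 1. Choose distributions on $\Lambda$ and $\Delta$, each with at most three atoms, having means $\mu$ and $d$ and variances related as in (2.6). Take $B=[\operatorname{diag}(\sigma_1,\dots,\sigma_m),0]$, so that $D$ and $N$ are diagonal, and let $k=\min\{n,3\}$. Select $k$ coordinates on which the entries of $D$ include the atoms of the second distribution, and let $N_0$ be the corresponding block of $N$. Form a diagonal matrix $A_0$ from $k$ members of the list $\lambda_1,\dots,\lambda_n$ that include the atoms of the first distribution.

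By (2.5), there are unit vectors $y,w\in\mathbb C^k$ with

$$y^*A_0y=\mu=w^*N_0w,\qquad \|(A_0-\mu I)y\|=\|(N_0-\mu I)w\|.$$

The pairs $(y,(A_0-\mu I)y)$ and $(w,(N_0-\mu I)w)$ have the same Gram matrix, so a unitary $W$ maps the first to the second. Thus $WA_0W^*w=N_0w$. By Lemma 2.3, $OA_0O^T-N_0$ is singular for some real orthogonal $O$. Let $A$ be the direct sum of $OA_0O^T$, on the selected coordinates, and the diagonal matrix of the unused $\lambda_j$. Then $A-N$ is singular.

*Case $\Im\eta=0$.* Now $N$ is symmetric with spectrum $\mathcal N$. If $Aw=Nw$, then $\|(N-\frac{a+b}2I)w\|\le\frac{b-a}2$, so $\mathcal N$ meets $[a,b]$. Exchanging $A$ and $N$ gives the other condition.

Conversely, assume both conditions and take $B$ as above. If $\Lambda$ meets $\mathcal N$, a diagonal $A$ makes $A-N$ singular. Otherwise, list $\Lambda\cup\mathcal N$ in increasing order and group consecutive points of the same set into runs. With three runs or fewer, one set would miss the convex hull of the other. Hence there are $\lambda<\lambda'$ in $\Lambda$ and $\nu<\nu'$ in $\mathcal N$ that strictly alternate. As a plane rotation $O$ turns through a right angle,

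$$\det\big(O\operatorname{diag}(\lambda,\lambda')O^T-\operatorname{diag}(\nu,\nu')\big)$$

passes from $(\lambda-\nu)(\lambda'-\nu')>0$ to $(\lambda'-\nu)(\lambda-\nu')<0$. It vanishes for some $O$, and we complete $A$ as before. ∎

We now keep only the data used in [12]. Let $\Omega$ be the set of nonzero eigenvalues of $\mathcal P^{-1}\mathcal A$ over all problems (1.1), of any dimensions, with given $\alpha$ and given extreme values $\lambda_1,\lambda_n,\sigma_1,\sigma_m$. For $\lambda\ge0$ and $|\delta|<1$ put

$$\eta_\pm(\lambda,\delta)=\frac{1+\lambda-\delta\pm\sqrt{\lambda^2+\delta^2-1}}{1+\lambda}.$$

These are the solutions of $p(1-\eta;\lambda,\delta)=0$. Let $J(\lambda,\delta)=[\eta_-,\eta_+]$ if they are real, and $J(\lambda,\delta)=\emptyset$ otherwise. The interior of $J$ in $\mathbb R$ is denoted by $J^\circ$.

**Theorem 2.5.** *Let $\alpha>0$, $0\le\lambda_n\le\lambda_1$, and $0<\sigma_m\le\sigma_1$.*

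1. *A nonreal $\eta$ belongs to $\Omega$ if and only if its coordinates (2.1) satisfy*
$$a\le\mu\le b,\qquad d\ge d_-,\qquad \frac{d-d_+}{1+d}\le\frac{(\mu-a)(b-\mu)}{1-\mu^2}.\tag{2.7}$$
2. *The real points of $\Omega$ are the nonzero points of*
$$\Big[\frac{2a}{1+a},\frac{2b}{1+b}\Big]\ \cup\ \Big(\big(J(b,d_-)\cup J(b,d_+)\big)\setminus\big(J^\circ(a,d_-)\cap J^\circ(a,d_+)\big)\Big).\tag{2.8}$$

*Every point of $\Omega$ is attained by a nonsingular problem with $n\le4$ and $m\le3$.*

*Proof.* For attainability it is enough to find a nonsingular problem with $n\le2$ and $m=1$ whose block spectra lie in the prescribed intervals. Its direct sum with the scalar problems $(A,B)=(\lambda_1,\sigma_1)$ and $(\lambda_n,\sigma_m)$ then has the prescribed extreme values.

Let $\eta\in\Omega$ be nonreal. Theorem 2.4 gives the first two conditions in (2.7). The third is trivial if $d\le d_+$. If $d>d_+$, then $1\in\Delta$ and $V_\Delta^-(d)=(d-d_+)(1-d)$, so it is the second inequality in (2.4).

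Conversely, assume (2.7). If $d\le d_+$, use the scalar problem with $A=\mu$ and $D=d$. If $d>d_+$, shrink $[a,b]$ to an interval $[a',b']$ containing $\mu$ for which the third condition is an equality. Apply Theorem 2.4 with $n=2$, $m=1$, $\Lambda=\{a',b'\}$, and $\Delta=\{d_+,1\}$. The resulting problem is nonsingular, since a common null vector of $A$ and $B$ would split off and leave a scalar problem, forcing $d=d_+$.

Let $\eta\in\Omega$ be real. By Theorem 2.4, $p(z;\lambda,\delta)=0$ for some $\lambda\in[a,b]$ and $\delta\in[d_-,d_+]\cup\{1\}$. The choice $\delta=1$ gives $\eta=2\lambda/(1+\lambda)$ with $\lambda>0$, which is attained by $A=\lambda I_2$, $B=(\sigma_1,0)$. All other choices are attained by scalar problems.

For these other choices, the real roots $z$ lie in $(-1,1)$, where $p$ is decreasing in $\lambda$ and affine in $\delta$. So $p(z;\cdot,\cdot)$ has a zero in $[a,b]\times[d_-,d_+]$ exactly when

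$$\min_\pm p(z;b,d_\pm)\le0\le\max_\pm p(z;a,d_\pm).$$

This describes the second set in (2.8). ∎

**Corollary 2.6.** *Under the hypotheses of Theorem 2.5, the following hold.*

1. *If $\eta\in\Omega$ is nonreal, then $a<1$ and*
$$\frac{\alpha-\lambda_1}{\alpha+\lambda_1}\le|1-\eta|^2\le\frac{\alpha-\lambda_n}{\alpha+\lambda_n},\tag{2.9}$$
$$1-\max_{\lambda\in\{a,b_*\}}\frac{d_*}{1+\lambda}\le\Re\eta\le1-\min_{\lambda\in\{a,b_*\}}\frac{d_-}{1+\lambda},\tag{2.10}$$
$$\frac{2(1-d_*)}{1+b_*}\le|\eta|^2\le\frac{2(1-d_-)}{1+a}.\tag{2.11}$$
*Here $b_*=\min\{b,1\}$. If $b>1$, then $d_*=\sqrt{1-a^2}$, and otherwise*
$$d_*=\min\Big\{\sqrt{1-a^2},\ \frac{2(1+d_+)}{1+ab+\sqrt{(1-a^2)(1-b^2)}}-1\Big\}.$$
2. *The maximum of $|1-\eta|$ over $\Omega$ is attained at one of the numbers $\eta_\pm(\lambda,\delta)$ with $\lambda\in\{a,b\}$ and $\delta\in\{d_-,d_+\}$.*

*Proof.* In part 1 we have $a\le\mu<1$ and $\mu\le b_*$, so by (2.2) it suffices to show $d\le d_*$. First, $d<\sqrt{1-\mu^2}\le\sqrt{1-a^2}$. For $b\le1$, let $2\beta=1-ab-\sqrt{(1-a^2)(1-b^2)}$. The quadratic

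$$\beta(1-\mu^2)-(\mu-a)(b-\mu)=(1-\beta)\mu^2-(a+b)\mu+ab+\beta$$

has a positive leading coefficient and zero discriminant, so it is nonnegative. Thus (2.7) gives $(d-d_+)/(1+d)\le\beta$, that is, $1+d\le(1+d_+)/(1-\beta)$.

For part 2, let $0<r\le1$. By the Schur–Cohn criterion, both roots of $p(\cdot;\lambda,\delta)$ lie in $|z|\le r$ if and only if

$$|1-\lambda|\le r^2(1+\lambda),\qquad 2r|\delta|\le r^2(1+\lambda)+1-\lambda .$$

These conditions are convex in $(\lambda,\delta)$, and they hold for $r=1$. If they hold at the corners of $[a,b]\times[d_-,d_+]$, they hold on the whole rectangle. The points of $\Omega$ not coming from this rectangle have $|z|$ or $|z|^2$ equal to $|1-\lambda|/(1+\lambda)$ for some $\lambda\in[a,b]$. They therefore satisfy $|z|\le r$ too. ∎

*Remark* 2.1. Being exact, $\Omega$ lies in the region of [12, Theorem 2.2]. The simplified bounds (2.10)–(2.11) are also at least as tight as their counterparts there. With $g=(1+\sigma_1^2/\alpha^2)^{-1}$ and $a<1$, those have the endpoints

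$$\frac{a(2+a)}6\ \text{ and }\ 2\quad\text{for }\Re\eta,\qquad \frac{a^2}{3+a^2/4}\ \text{ and }\ \frac4{1+a+g}\quad\text{for }|\eta|^2 .$$

The lower bound in (2.10) is at least $1-\sqrt{(1-a)/(1+a)}\ge a/2$, and the upper bound is below 2. The lower bound in (2.11) is at least $a^2/2$, and the upper bound is $4(1-g)/(1+a)<4/(1+a+g)$.

## 3. Real spectra and clustering.

The description of $\Omega$ tells us exactly when the four extreme values exclude nonreal eigenvalues.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.5, every problem with the given extreme values has a real preconditioned spectrum if and only if at least one of the following holds:*

1. $\alpha\le\lambda_n$;
2. $\sigma_1\le\alpha$ *and* $2\alpha^2\sigma_1\le\lambda_n(\alpha^2+\sigma_1^2)$;
3. $\lambda_1\le\alpha\le\sigma_m$ *and* $2\alpha^2\sigma_m\le\lambda_n(\alpha^2+\sigma_m^2)$.

*Proof.* Condition 1 is sufficient by Corollary 2.6. Assume $a<1$ from now on, and put $c=\sqrt{1-a^2}$. Since $\sqrt{1-d_j^2}=2\sigma_j/(1+\sigma_j^2)$, condition 2 means $d_-\ge c$, and condition 3 means $b\le1$ and $d_+\le-c$.

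Suppose $\eta\in\Omega$ is nonreal. Then $d_-\le d<\sqrt{1-\mu^2}\le c$, so condition 2 fails. If $b\le1$, the last fraction in (2.7) is at most $(\mu-a)/(1+\mu)$. Rearranging gives the first inequality in

$$\frac{1+d_+}{1+a}\ \ge\ \frac{1+d}{1+\mu}\ >\ \frac{1-\sqrt{1-\mu^2}}{1+\mu}\ \ge\ \frac{1-c}{1+a}.$$

The last step holds because the third expression equals $\frac{\mu}{1+\mu}\cdot\frac{\mu}{1+\sqrt{1-\mu^2}}$, which increases on $[0,1)$. Thus $d_+>-c$, and condition 3 fails as well.

Conversely, suppose conditions 2 and 3 fail, so that $d_-<c$. If $d_+>-c$, take $\mu=a$ and any $d\in[d_-,d_+]\cap(-c,c)$. If $d_+\le-c$, then $b>1$, and the last fraction in (2.7) tends to $+\infty$ as $\mu\uparrow1$; take $d=0$ and $\mu$ close to 1. In both cases $\mu^2+d^2<1$ and (2.7) holds, so $\Omega$ has a nonreal point. ∎

Condition 1, which doubles the range in [12, Theorem 3.1], is elementary on its own. The main content of the theorem is that the list is complete. In particular, the parameters that guarantee a real spectrum need not form an interval; an example appears in section 5.

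We can also give the exact extent of the two clusters found in [12, Proposition 3.3].

**Proposition 3.2.** *If $\alpha<\lambda_n$, then*

$$\Omega=[\eta_-(b,d_+),\eta_-(a,d_-)]\ \cup\ \Big[\frac{2a}{1+a},\frac{2b}{1+b}\Big]\ \cup\ [\eta_+(a,d_+),\eta_+(b,d_-)].$$

*The first interval lies in $(0,1)$. For fixed extreme values, its endpoints are asymptotic to $2\alpha/\lambda_1$ and $2\alpha/\lambda_n$ as $\alpha\to0$. The other two intervals lie in $[2-2\alpha/(\alpha+\lambda_n),2)$.*

*Proof.* By Theorem 3.1, $\Omega$ is real. For $\lambda>1$ and $|\delta|<1$, the polynomial $p(\cdot;\lambda,\delta)$ has one root in $(0,1)$ and one in $(-1,0)$. Since $\partial_\lambda p=z^2-1$ and $\partial_\delta p=-2z$, both roots increase with $\delta$ and move away from zero as $\lambda$ increases. The ranges of $\eta_\pm$ over $[a,b]\times[d_-,d_+]$ are therefore as stated. Letting $\delta\uparrow1$ shows $\eta_+(a,d_+)\ge2a/(1+a)$. Finally, $(1+\lambda)\eta_-(\lambda,\delta)\to2$ as $\lambda\to\infty$ and $\delta\to-1$. ∎

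## 4. A nonzero (2,2) block.

Now replace the zero (2,2) block of $\mathcal A$ and $\mathcal H$ by a real symmetric matrix $C$ with extreme eigenvalues $0\le\gamma_m\le\gamma_1$. The preconditioner is still (1.2). Let $\Omega_C$ be the set of nonzero eigenvalues over all such problems, of any dimensions $m\le n$, with given $\alpha$ and given six extreme values.

Let $I_A$ and $I_C$ be the images of $[\lambda_n,\lambda_1]$ and $[\gamma_m,\gamma_1]$ under $t\mapsto(\alpha-t)/(\alpha+t)$. Let $E$ and $F$ be the images of $A$ and $C$ under the same function. For $\alpha=1$, the eigenvalue equations (2.3) become

$$E(u-B^Tv)=z(u+B^Tv),\qquad F(v+Bu)=z(v-Bu).\tag{4.1}$$

We first determine which norms and inner products are compatible with the bounds on $B$. General interpolation conditions of this kind are studied in [7, 8]. We need an explicit form for one pair of vectors, which we prove directly.

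Call $(x,y,\zeta)\in[-1,1]^2\times\mathbb C$ *admissible* if $x\ge d_-$, $d_-\le y\le d_+$, and, whenever $x<y$ and

$$\sigma_m^2(d_+-x)(y-d_-)>\sigma_1^2(x-d_-)(d_+-y),\tag{4.2}$$

we also have

$$2(d_+-d_-)|\zeta|\le\sqrt{(1-d_+^2)(x-d_-)(y-d_-)}+\sqrt{(1-d_-^2)(d_+-x)(d_+-y)}.\tag{4.3}$$

**Lemma 4.1.** *Let $\alpha=1$, $x,y\in[-1,1]$, and $4|\zeta|^2\le\min\{(1+x)(1-y),(1-x)(1+y)\}$. Then $(x,y,\zeta)$ is admissible if and only if there are a real matrix $B$ of full row rank, with singular values in $[\sigma_m,\sigma_1]$, and complex vectors $u,v$ such that*

$$\|u\|^2=\tfrac{1+x}2,\quad\|Bu\|^2=\tfrac{1-x}2,\quad\|v\|^2=\tfrac{1+y}2,\quad\|B^Tv\|^2=\tfrac{1-y}2,\quad v^*Bu=\zeta.\tag{4.4}$$

*Proof.* We may take $B=[\operatorname{diag}(s_j),0]$, putting $s_j=v_j=0$ for the zero columns. Place the masses $(1+s_j^2)|u_j|^2$ at the points $(1-s_j^2)/(1+s_j^2)$ to obtain a measure $P$, and define $Q$ likewise from $v$. The four norm conditions say that $P$ and $Q$ are probability distributions with means $x$ and $y$. They are supported on $[d_-,d_+]\cup\{1\}$ and $[d_-,d_+]$, respectively. By the Cauchy–Schwarz inequality,

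$$2|v^*Bu|\le M(P,Q):=\sum_\delta\sqrt{(1-\delta^2)P(\delta)Q(\delta)}.$$

Every finitely supported pair $P,Q$ of this kind arises, with equality, from vectors $u,v$ with nonnegative entries. Replacing $B,u,v$ by $B\oplus B$, $[u;0]$, $[\bar cv;\sqrt{1-|c|^2}\,v]$ with $|c|\le1$ preserves the norms and multiplies $v^*Bu$ by $c$. So (4.4) is solvable exactly when $M(P,Q)\ge2|\zeta|$ for some such pair. The conditions $x\ge d_-$ and $d_-\le y\le d_+$ are clearly necessary, and we assume them.

*Case $x\ge y$.* Let $Q$ be the unit mass at $y$. Let $P$ have mass $(1-x)/(1-y)$ at $y$ and the rest at 1. Then $M^2=(1-x)(1+y)\ge4|\zeta|^2$.

In the remaining cases $d_-\le x<y\le d_+$. Let $P^0$ and $Q^0$ be the distributions on $\{d_-,d_+\}$ with means $x$ and $y$, and write $P_\pm,Q_\pm$ for their masses at $d_\pm$. Then (4.2) reads $\sigma_m^2P_-Q_+>\sigma_1^2P_+Q_-$, and (4.3) reads $2|\zeta|\le M(P^0,Q^0)$.

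*Case $x<y$, (4.2) false.* Move $Q$ linearly from the unit mass at $y$ to $Q^0$, and let $P(\delta)$ be proportional to $\frac{1-\delta}{1+\delta}Q(\delta)$. The mean of $P$ starts at $y$. At the end, $P$ has masses proportional to $\sigma_1^2Q_-$ at $d_-$ and $\sigma_m^2Q_+$ at $d_+$, so its mean is at most $x$. At some stage the mean equals $x$. Since $u$ is a positive multiple of $B^Tv$, we then have $M^2=4\|u\|^2\|B^Tv\|^2=(1+x)(1-y)\ge4|\zeta|^2$.

*Case $x<y$, (4.2) true.* We must show that $M(P,Q)\le M(P^0,Q^0)$ for every pair. If $x=d_-$, then $P=P^0$ is a unit mass and $Q(d_-)\le Q_-$, which proves the claim. If $y=d_+$, use $Q=Q^0$ and $P(d_+)\le P_+$ instead. Otherwise $P_\pm,Q_\pm>0$. Define affine functions $k_1,k_2$ by

$$k_1(\sigma_m^2)=\sigma_m\sqrt{Q_+/P_+},\qquad k_1(\sigma_1^2)=\sigma_1\sqrt{Q_-/P_-},$$

and $k_1(t)k_2(t)=t$ at $t=\sigma_m^2$ and $t=\sigma_1^2$. By (4.2), $k_1$ is decreasing, so $k_1(0)>0$ and $k_2$ is increasing. Thus $k_1(t)k_2(t)-t$ is concave, and hence nonnegative on $[\sigma_m^2,\sigma_1^2]$, where both factors are positive. It follows that

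$$\sum_j2s_j|u_j||v_j|\le\sum_j\big(k_1(s_j^2)|u_j|^2+k_2(s_j^2)|v_j|^2\big).$$

The right side depends only on the four norms in (4.4), and equality holds term by term for the pair $(P^0,Q^0)$. This proves the claim. ∎

For $r>0$ define two subsets of the closed unit disc, each the convex hull of an arc:

$$\Gamma_A=\operatorname{conv}\Big\{\frac{e+ir}{e-ir}:e\in I_A\Big\},\qquad \Gamma_C=\operatorname{conv}\Big\{\frac{r+if}{r-if}:f\in I_C\Big\}.$$

**Theorem 4.2.** *Let $\alpha>0$, $0\le\lambda_n\le\lambda_1$, $0\le\gamma_m\le\gamma_1$, and $0<\sigma_m\le\sigma_1$.*

1. *A nonreal $\eta$, with $z=re^{i\psi}$, belongs to $\Omega_C$ if and only if there are $\tau\in[-1,1]$ and $\omega\in(1-\tau)\Gamma_A\cap(1+\tau)\Gamma_C$ such that*
$$x=(\Im\omega)\cos\psi-\tau,\qquad y=(\Im\omega)\cos\psi+\tau,\qquad \zeta=\tfrac12\big(\Re\omega+i(\Im\omega)\sin\psi\big)$$
*form an admissible triple.*
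2. *A real $\eta\neq0$ belongs to $\Omega_C$ if and only if $z\in I_A$, or*
$$z^2-(e+f)\delta z+ef=0\quad\text{for some }e\in I_A,\ f\in I_C,\ \delta\in[d_-,d_+].\tag{4.5}$$

*Proof.* As in Theorem 2.5, direct sums with scalar problems supply the extreme values. For attainability we therefore only need block spectra in the prescribed intervals.

*Case $\Im\eta\ne0$.* Suppose $Ew=zw'$, where $E$ is Hermitian with spectrum in $I_A$. Then

$$m_0=\|w\|^2,\qquad m_1=zw^*w',\qquad m_2=r^2\|w'\|^2$$

are the moments of orders 0, 1, 2 of a finitely supported nonnegative measure on $I_A$. In dimension at least three, this moment condition also implies that such an $E$ exists. Indeed, three atoms suffice, and a diagonal matrix realizing the measure can be moved into place by a unitary similarity, as in the proof of Theorem 2.4.

Apply this to $w=u-B^Tv$ and $w'=u+B^Tv$. Put $\zeta=v^*Bu$, $X=\|u\|^2+\|B^Tv\|^2$, and

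$$\kappa_A=m_1/r=e^{i\psi}\big(\|u\|^2-\|B^Tv\|^2-2i\Im\zeta\big).$$

Then

$$2r^2X=m_2+r^2m_0,\qquad 2r^2(2\Re\zeta+i\kappa_A)=m_2-r^2m_0+2irm_1.$$

For real $m_0,m_1,m_2$ the right sides determine the moments. A unit mass at $e$ gives them the values $|e+ir|^2$ and $(e+ir)^2$. The moment condition is therefore equivalent to

$$\kappa_A\in\mathbb R,\qquad 2\Re\zeta+i\kappa_A\in X\Gamma_A.\tag{4.6}$$

For the second equation of (4.1), put $Y=\|v\|^2+\|Bu\|^2$ and $\kappa_C=e^{i\psi}(\|v\|^2-\|Bu\|^2-2i\Im\zeta)$. The same computation, in which the sign of $\Re\zeta$ is reversed, gives the condition

$$\kappa_C\in\mathbb R,\qquad 2\Re\zeta+i\kappa_C\in Y\Gamma_C.\tag{4.7}$$

Let $[u;v]$ be an eigenvector, scaled so that $X+Y=2$, and write $X=1-\tau$, $Y=1+\tau$. Since $\kappa_A$ and $\kappa_C$ are real, both equal $\kappa:=2\Im\zeta/\sin\psi$, and

$$\|u\|^2-\|B^Tv\|^2=\|v\|^2-\|Bu\|^2=\kappa\cos\psi .$$

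Thus $\omega=2\Re\zeta+i\kappa$ lies in the required intersection, and (4.4) holds for the stated $x,y,\zeta$. The hypothesis of Lemma 4.1 follows from the Cauchy–Schwarz inequality, so the triple is admissible.

Conversely, let $\tau$ and $\omega$ be as stated, and put $h=(\Im\omega)\cos\psi$. From $|\omega|\le1-|\tau|$ we get $x,y\in[-1,1]$ and

$$4|\zeta|^2=|\omega|^2-h^2\le(1\mp\tau)^2-h^2=(1\pm x)(1\mp y).$$

Lemma 4.1 provides $B,u,v$ satisfying (4.4), and hence (4.6) and (4.7). By taking a direct sum and extending $u,v$ by zeros, we may assume $m\ge3$. Then Hermitian $E,F$ satisfying (4.1) exist. They determine Hermitian $A,C$ with spectra in the prescribed intervals.

To obtain a real problem, replace each $M\in\{A,B,C\}$ by

$$\begin{pmatrix}\Re M&-\Im M\\ \Im M&\Re M\end{pmatrix},$$

where real and imaginary parts are taken entrywise. This matrix maps $[w;-iw]$ to $[Mw;-iMw]$, so $\eta$ remains an eigenvalue. The block spectra change only in multiplicity.

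*Case $\Im\eta=0$.* If $z\in I_A$, take $E=zI_2$ and $B=(\sigma_1,0)$. For a scalar problem $(E,F,B)=(e,f,s)$, the determinant of (4.1) is

$$(e-z)(f-z)+s^2(e+z)(f+z).\tag{4.8}$$

This is $1+s^2$ times the polynomial in (4.5), with $\delta=(1-s^2)/(1+s^2)$. Sufficiency follows.

Now let (4.1) hold with $[u;v]\ne0$ and $z\notin I_A$. Then $u=(E-zI)^{-1}(E+zI)B^Tv$, so $v\ne0$, and

$$F(I+G)v=z(I-G)v,\qquad G=B(E-zI)^{-1}(E+zI)B^T.$$

The matrix $G$ is symmetric. Each of its Rayleigh quotients, and so each eigenvalue, has the form $s^2(e+z)/(e-z)$ with $s\in[\sigma_m,\sigma_1]$ and $e\in I_A$. Writing $I_C=[f_0-\epsilon,f_0+\epsilon]$, we have

$$\|(z(I-G)-f_0(I+G))v\|\le\epsilon\|(I+G)v\|.$$

Expanding $v$ in eigenvectors of $G$, we find an eigenvalue $g$ with $|z(1-g)-f_0(1+g)|\le\epsilon|1+g|$. Hence $f(1+g)=z(1-g)$ for some $f\in I_C$. Substituting $g=s^2(e+z)/(e-z)$ shows that (4.8) vanishes. ∎

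*Remark* 4.1. The annulus (2.9) also extends. For nonreal $\eta$, the proof shows that $\operatorname{diag}(E,-F)$ has mean 0 and variance $r^2$ at the unit vector $[u-B^Tv;\,v+Bu]/\sqrt2$. If $\alpha>\max\{\lambda_1,\gamma_1\}$, Lemma 2.2 therefore gives

$$\frac{\alpha-\lambda_1}{\alpha+\lambda_1}\cdot\frac{\alpha-\gamma_1}{\alpha+\gamma_1}\le|1-\eta|^2\le\frac{\alpha-\lambda_n}{\alpha+\lambda_n}\cdot\frac{\alpha-\gamma_m}{\alpha+\gamma_m}.$$

## 5. Numerical comparisons.

We evaluate the bounds for the groundwater flow problem of [12], where $\lambda_1=0.010$, $\sigma_1=2.611$, and $\sigma_m=0.19743$. We use $\lambda_n=0.001667$, which is printed there as $0.0017$ and reproduces the bounds tabulated there. The actual eigenvalue ranges are quoted from [12, Tables 4.2–4.4]; no new eigenvalue computations were made.

**Table 5.1.** *Ranges for the nonreal eigenvalues, groundwater flow problem (rounded).*

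| Quantity | $\alpha$ | Bounds of [12] | (2.10)–(2.11) | Actual range |
|---|---|---|---|---|
| Real part | 0.05 | [0.011, 2] | [1.732, 1.967] | [1.823, 1.962] |
| | 0.3 | [0.0019, 2] | [0.606, 1.969] | [0.609, 1.966] |
| | 1 | [0.00056, 2] | [0.0765, 1.743] | [0.0783, 1.742] |
| | 5 | [0.00011, 2] | [0.00344, 0.430] | [0.00381, 0.429] |
| Modulus | 0.05 | [0.019, 1.967] | [1.769, 1.967] | [1.860, 1.963] |
| | 0.3 | [0.0032, 1.982] | [1.081, 1.981] | [1.093, 1.979] |
| | 1 | [0.00096, 1.882] | [0.385, 1.866] | [0.387, 1.866] |
| | 5 | [0.00019, 1.497] | [0.0788, 0.926] | [0.0789, 0.926] |

In these rows the lower bounds improve by factors of about 30 to 400, and they come within ten percent of the actual values. Real eigenvalues can also be located much more closely. For $\alpha=0.3$ all the sets $J$ in (2.8) are empty, so the upper bound drops from $1.438$ to $0.0645$. The largest real eigenvalue is $0.0479$.

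The spectrum is reported in [12] to be real at $\alpha=0.001$ and $\alpha=0.01$, although the sufficient conditions given there reach only $\alpha\approx0.00083$. Theorem 3.1 covers both observations: condition 1 applies for $\alpha\le0.001667$, and condition 3 for $0.010\le\alpha\le0.0128$. For each $\alpha$ between these two ranges, some problem with the same extreme values has nonreal eigenvalues.

## 6. Conclusions.

For symmetric positive semidefinite $A$, full row rank $B$, and a zero (2,2) block, we have found the exact set of possible nonzero eigenvalues under HSS preconditioning, given either the complete block spectra or their extreme values. This yields tighter explicit bounds, the exact extent of the clusters for $\alpha<\lambda_n$, and a complete list of the cases in which the extreme values force a real spectrum. For a symmetric positive semidefinite (2,2) block the region determined by the extreme values is also characterized exactly, although its nonreal part is described through auxiliary variables. All of these results concern the position of a single eigenvalue. We have not determined which lists of $n+m$ eigenvalues can occur together.
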